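# On the limits of subspace search for approximate domain optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask whether approximate domain optimizers are easier to find by searching an affine subspace than by sampling points. On the Euclidean ball, dimension $O(\log(1/\alpha))$ suffices for residual domain $\alpha$ at fixed confidence. We show that on general convex domains almost nothing is gained. For fixed value imprecision $\epsilon$ and confidence $\sigma\ge 1/2$, we construct polytopes of very high dimension on which a subspace chosen independently of the criterion needs dimension $\alpha^{-(1-\epsilon)+o(1)}\log\frac1{1-\sigma}$ as $\alpha\to0$, even for affine criteria with values in $[0,1]$. The exponent is exact. We then show that for Lipschitz criteria a lower bound of $1/\alpha$, up to logarithmic factors, holds in dimension polynomial in $1/\alpha$, on smooth convex bodies close to the ball. Finally, we deduce that the step counts of Lecchini-Visintini, Lygeros and Maciejowski for deterministic criteria are optimal in the worst case up to logarithmic factors, even among adaptive methods that inspect whole subspaces and pay only for their dimension.**

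## I. Introduction

Global optimization over a continuous domain is in general intractable in high dimension, but guarantees that do not depend on the dimension become possible if a small part of the domain may be ignored. Building on work of Vidyasagar [3], Lecchini-Visintini, Lygeros and Maciejowski [1], [2] call a point an approximate domain optimizer if at most a fraction $\alpha$ of the volume is better than it by more than $\epsilon$. They generate such points by Markov chain Monte Carlo (MCMC) and bound the number of steps needed with a uniform proposal. The bounds are large. The authors point to better samplers, and to structure such as convexity, as sources of improvement.

Many such methods examine more than one point at a time. Hit-and-run [4] works on a line, block Gibbs sampling on a coordinate subspace, and random embedding methods [5], [6] solve the problem globally on a random subspace. On the ball, a subspace of dimension $K$ is as useful as exponentially many independent points, so one may hope for a similar gain on every convex domain. In this paper we show that this hope fails. We construct convex domains on which a subspace of dimension $K$ is worth little more than $K$ independent points, however well its distribution is adapted to the domain.

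In Section II we give the definitions and two simple upper bounds. In Section III we state the lower bounds for affine criteria on polytopes (Theorem 1) and for Lipschitz criteria on perturbations of the ball (Theorem 2), and compare them with earlier work. Section IV draws the consequences for the MCMC bounds of [1]. All proofs are in the Appendix.

## II. Approximate domain optimizers and flats

Throughout, $\alpha\in(0,1)$, $\epsilon\in[0,1)$, $\sigma\in(0,1)$ and
$$\ell=\log(1/\alpha).$$
Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball.

*Assumption 1:* $\Theta\subset\mathbb R^n$ is a convex body (compact and convex, with non-empty interior). The criterion $U:\Theta\to[0,1]$ is Borel measurable.

This assumption is in force for all results. Let $\mu$ be the Lebesgue measure on $\Theta$, normalized to have total mass one.

*Definition 1 (Approximate domain optimality [1]):* The set of approximate domain optimizers with value imprecision $\epsilon$ and residual domain $\alpha$ is
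$$\Theta(\epsilon,\alpha)=\{\hat\theta\in\Theta \mid \mu\{U>U(\hat\theta)+\epsilon\}\le\alpha\}.$$

If $U_\alpha$ is the least $r$ with $\mu\{U>r\}\le\alpha$, then
$$\Theta(\epsilon,\alpha)=\{U\ge U_\alpha-\epsilon\},\qquad \mu\{U\ge U_\alpha\}\ge\alpha. \tag{1}$$

*Definition 2 (Flats):* A flat is an affine subspace of $\mathbb R^n$. Its size is its dimension plus one.

The affine hull of $K$ points has size at most $K$. A search confined to a flat can succeed only if the flat meets $\Theta(\epsilon,\alpha)$. The distribution of a *random flat* may depend on $\Theta,\epsilon,\alpha,\sigma$ and on the class of criteria considered, but not on $U$ itself.

The next two facts serve as benchmarks. The first is a direct consequence of a theorem of Neeman [7].

*Proposition 1:* If $\Theta=B$, there is a random flat of dimension at most $2\lceil4\pi\log\frac1{\alpha(1-\sigma)}\rceil$ which, for every $U$, meets $\Theta(\epsilon,\alpha)$ with probability at least $\sigma$.

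The second is a standard application of the Brunn–Minkowski inequality.

*Proposition 2:* If $U$ is concave, then $\mu(\Theta(\epsilon,\alpha))\ge\alpha^{1-\epsilon}$. Hence $\lceil\alpha^{-(1-\epsilon)}\log\frac1{1-\sigma}\rceil$ independent uniform points include an approximate domain optimizer with probability at least $\sigma$.

The two bounds are exponentially far apart. The second uses only the sampled points and ignores the rest of their affine hull. It turns out nevertheless to be nearly optimal among all random flats.

## III. Lower bounds for random flats

### A. Two families of domains

Below, $\alpha_0>0$ is a sufficiently small absolute constant.

*Theorem 1:* Let $\alpha\le\alpha_0$, set
$$Q=\begin{cases}\alpha^{-1}\ell^{-3}&\text{if }\epsilon\le\ell^{-2},\\ \alpha^{-(1-\epsilon)}\ell^{-\sqrt\ell}&\text{otherwise,}\end{cases}$$
and assume that $Q\ge1$. For every sufficiently large $n$, depending on $\epsilon,\alpha,\sigma$, there are a convex polytope $\Theta\subset\mathbb R^n$ and a finite family of affine criteria $U:\Theta\to[0,1]$ with the following property. Every flat of size less than
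$$Q\log\frac1{1-\sigma} \tag{2}$$
meets $\Theta(\epsilon,\alpha)$ for less than a fraction $\sigma$ of the criteria in the family.

By averaging, a random flat whose size stays below (2) fails to reach confidence $\sigma$ on some criterion of the family. For fixed $\epsilon$, the condition $Q\ge1$ holds for all small $\alpha$. Together with Proposition 2 this determines the worst-case exponent.

*Corollary 1:* Let $K^*$ be the least $K$ such that every convex body, in every dimension, admits a random flat of size at most $K$ that meets $\Theta(\epsilon,\alpha)$ with probability at least $\sigma$ for each concave $U$. For fixed $\epsilon$, as $\alpha\to0$,
$$K^*=\alpha^{-(1-\epsilon)+o(1)}\log\frac1{1-\sigma},$$
uniformly in $\sigma\in[1/2,1)$. The same holds with "affine" in place of "concave".

The polytope is defined by many random constraints, each bounding a sum of a few coordinates from below. On a section of low dimension, the coordinates fall into a bounded number of classes of nearly equal functions. Such a section cannot tell the sums that were constrained from those that were not, so it nearly obeys many constraints that were never imposed. The polytope itself violates these by a clear margin on a set of measure greater than $\alpha$.

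This argument needs a dimension $n$ that is at least exponential in (2). For Lipschitz criteria, polynomial dimension is enough, and the domain can be almost a ball.

*Theorem 2:* Let $\alpha\le\alpha_0$ and $n\ge\alpha^{-8}$. There are an origin-symmetric convex body $\Theta\subset\mathbb R^n$ with smooth boundary, satisfying
$$(1-1/\ell)B\subset\Theta\subset(1+1/\ell)B,$$
and a random compact set $A\subset\Theta$, always of measure $\mu(A)\ge2\alpha$, such that every flat of size $K$ passes within distance $1/n$ of $A$ with probability at most $K\alpha\ell^{23}$.

The corresponding criterion is
$$U(\theta)=\max\{0,\,1-n\operatorname{dist}(\theta,A)\}. \tag{3}$$
It is $n$-Lipschitz, and for every $\epsilon<1$ the set $\Theta(\epsilon,\alpha)$ lies within distance $1/n$ of $A$. Confidence $\sigma$ therefore requires size at least $\sigma\alpha^{-1}\ell^{-23}$. Comparing with Proposition 1, we see that an arbitrarily small relative change in the radial function of the ball can raise the necessary size exponentially.

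### B. Related methods

Random embeddings were proposed in [5] for criteria that vary along only a few directions. Affine criteria vary along one, so the obstruction in Theorem 1 comes from the domain. Cartis, Massart and Otemissov [6] treat general Lipschitz criteria by estimating the probability that a Gaussian subspace meets a ball of near-optimal points. Uniformly random sections are known to behave badly near corners [8]. These results concern particular distributions, whereas Theorems 1 and 2 cover all distributions.

For uniformly random subspaces and subsets of the sphere, Gordon's theorem [9] gives conditions under which a set is missed. Klartag and Regev [10] show that sets which are not too small are sampled accurately. Karasev, Petrunin and Plakhov [11] prove that balls minimize the mean shadow among sets of given volume. Har-Peled and Jones [12] determine how many flats are needed to meet all large convex subsets of a cube of fixed dimension. We know of no earlier lower bound polynomial in $1/\alpha$ for arbitrary random flats on a convex domain.

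Several ideas in the proofs are borrowed. Lemma 1 is a union bound over colourings of a sparse random hypergraph, in the tradition of Erdős [13]. It can also be read as an Occam bound [14]. The principle that an object with few degrees of freedom which satisfies many random constraints will probably satisfy a new one underlies the scenario approach [15]. The body in Theorem 2 is built from a spherical spin glass [16], and we select it by a planting argument as in [17].

## IV. Consequences for MCMC

Theorem 1 does not extend to adaptive methods, since one gradient reveals an affine criterion. Truncating the criterion removes this information.

*Definition 3 (Section methods):* A section method of cost $K$ is a randomized procedure that knows $\Theta$ and selects flats $F_1,F_2,\dots$ in turn. It is shown the entire restriction of $U$ to $F_j\cap\Theta$ before it selects $F_{j+1}$. The sizes sum to at most $K$ on every run, and the output is a point of some $F_j\cap\Theta$.

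Running $k$ steps of Algorithm I of [1], with any proposal chosen independently of $U$, costs $k+1$. An exact hit-and-run step costs $2$. Exact sampling or global optimization on a flat of dimension $d$ costs $d+1$.

Suppose that a deterministic criterion has a flat top of measure at least $\beta$. By [1, Proposition 1], $O(\beta^{-1}\log\frac1{1-\sigma})$ steps with the uniform proposal then give confidence $\sigma\ge1/2$.

*Corollary 2:* Let $\beta\le\alpha_0$. For each $\sigma$ there are a polytope and a finite family of criteria, each an affine function truncated to $[0,1]$ with $\mu\{U=1\}\ge\beta$, for which the following holds. A section method that outputs a point of $\{U>0\}$ with probability at least $\sigma$, for every criterion of the family, has cost at least
$$\frac{1}{\beta\log^3(1/\beta)}\,\log\frac1{1-\sigma}.$$
For the body of Theorem 2 with parameter $\beta$, in any dimension $n\ge\beta^{-8}$, and the criteria (3), the cost is at least $\sigma/(\beta\log^{23}(1/\beta))$.

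For these criteria $\Theta(\epsilon,\alpha)\subset\{U>0\}$ whenever $\alpha<\beta$, so the bounds apply to the generation of approximate domain optimizers.

The target distribution of [1] is $\pi(d\theta;J,\delta)\propto[U(\theta)+\delta]^J\mu(d\theta)$, where $J\ge0$ and $\delta>0$. Put $D=((1+\delta)/\delta)^J$. By [1, Proposition 2], $O(D)$ steps of Algorithm I bring the chain within total variation distance $1/4$ of the target.

*Corollary 3:* Let $D\ge1/\alpha_0$. There is a polytope on which every section method whose output is within total variation distance $1/4$ of $\pi(\cdot;J,\delta)$, for all truncated affine criteria, has cost at least $D/(4\log^3D)$.

For methods that evaluate single points, bounds of this kind follow from the classical device of hiding a small set; see, for example, [18]. What is new here is that they hold when whole sections of a convex domain are revealed. By Proposition 1, Corollary 2 has no analogue on the ball.

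## V. Concluding remarks

We showed that convexity of the domain does not allow subspace search to improve substantially on independent sampling in the worst case. For concave criteria and subspaces fixed in advance, the exact exponent is $1-\epsilon$ (Corollary 1). For Lipschitz criteria it is $1$, even for adaptive methods on domains close to the ball (Corollary 2).

The results are asymptotic and the constants have not been optimized. We have not determined the exact subpolynomial factors, nor the least dimension in which Theorem 1 holds.

## Appendix

We use $c$ and $C$ for positive absolute constants, and take $\ell$ large wherever $\alpha\le\alpha_0$ is assumed. We use repeatedly the volumetric bound: a ball of radius $R$ in a normed space of dimension $k$ has a $\zeta$-net of at most $(1+2R/\zeta)^k$ points.

### A. The upper bounds

*Proof of Proposition 1:* Neeman's theorem [7] concerns finitely many jointly Gaussian standard vectors $X_\omega\in\mathbb R^n$ whose cross-covariances are non-negative multiples of the identity. It states that the probability that they all lie in a given measurable set is at most the corresponding probability for a half-space of the same Gaussian measure.

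Let $\psi$ be the radial map carrying the standard Gaussian measure to $\mu$. It preserves linear subspaces. By (1), the set $A=\psi^{-1}(\Theta(\epsilon,\alpha))$ has Gaussian measure at least $\alpha$. Let $j=\lceil4\pi\log\frac1{\alpha(1-\sigma)}\rceil$, and let $F$ be the span of independent standard Gaussian vectors $g_1,\dots,g_{2j}$. Apply the theorem to the complement of $A$ and to
$$X_\omega=j^{-1/2}\sum_{i=1}^jg_{2i-\omega_i}\in F,\qquad\omega\in\{0,1\}^j.$$
The probability that no $X_\omega$ lies in $A$ is at most $\mathbb P(W\le\sqrt{2\ell})$, where $W$ is the largest first coordinate of the $X_\omega$. Now $W$ is a $1$-Lipschitz function of independent standard normal variables, and
$$\mathbb EW=\sqrt{j/\pi}\ge\sqrt{2\ell}+\sqrt{2\log\tfrac1{1-\sigma}}.$$
Gaussian concentration gives $\mathbb P(W\le\sqrt{2\ell})\le1-\sigma$. ∎

*Proof of Proposition 2:* Let $A=\{U\ge U_\alpha\}$. On $(1-\epsilon)A+\epsilon\Theta$, concavity gives $U\ge(1-\epsilon)U_\alpha\ge U_\alpha-\epsilon$. By the Brunn–Minkowski inequality this set has measure at least $\mu(A)^{1-\epsilon}$. The claims follow from (1). ∎

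### B. Proof of Theorem 1

Write $[m]=\{1,\dots,m\}$, and call the elements of $[s]\times[m]$ *vertices*. A *tuple* is a set containing one vertex from each row $\{i\}\times[m]$. Given a colouring of the vertices with $q$ colours, the *pattern* of a tuple is its sequence of colours, an element of $[q]^s$.

*Lemma 1:* Let $s,q,M$ be positive integers and let $0<\rho<q^{-s/M}$. For all large $m$ there is a collection of tuples, called *edges*, such that:

1) every vertex lies in at most $M$ edges;
2) for every colouring with $q$ colours, more than a fraction $\rho$ of all tuples have the same pattern as some edge.

*Proof:* Take independent uniform permutations $\pi_{r,i}$ of $[m]$, for $r\in[M]$ and $i\in[s]$. The edges are the tuples $\{(i,\pi_{r,i}(j)):i\in[s]\}$, for $r\in[M]$ and $j\in[m]$. Property 1 holds.

Fix a colouring and a set $R\subset[q]^s$ that contains the patterns of at most a fraction $\rho$ of all tuples. Suppose first that the $\pi_{r,i}$ were independent uniform maps from $[m]$ to $[m]$. The edges would then be independent uniform tuples, and all their patterns would lie in $R$ with probability at most $\rho^{Mm}$.

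Condition on each map $\pi_{r,i}$ producing each colour exactly as often as it occurs in row $i$. The colour sequences then have the same law as for permutations. For a single map, these counts are the most likely of at most $(m+1)^q$ outcomes of a multinomial distribution [19, Section 11.1]. The conditioning event therefore has probability at least $(m+1)^{-qsM}$.

Summing over colourings and sets $R$, property 2 fails with probability at most
$$q^{sm}\,2^{q^s}(m+1)^{qsM}\rho^{Mm}.$$
This tends to zero as $m\to\infty$, because $q^s\rho^M<1$. ∎

Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $(1+by)^d$, where $b\ge0$ and $d\ge0$ is an integer. Let $G_j$ be the distribution function of the sum of $j$ independent variables with law $\nu$.

*Lemma 2:* Let $Q\ge1$. Suppose that an integer $s\ge2$ and numbers $\tau>0$ and $\Delta\in(0,1]$ satisfy
$$G_s(\tau)\ge3\alpha,\qquad 4Qs^2\log(1+2s/\Delta)\,G_{s-1}(\tau+\epsilon s+\Delta)\le1. \tag{4}$$
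Then the conclusion of Theorem 1 holds with this $Q$.

*Proof:* Let $K$ be the largest integer below (2). We may assume that $K\ge1$. Set
$$\tau'=\tau+\epsilon s+\Delta,\qquad M=\lceil Qs\log(1+2s/\Delta)\rceil,\qquad q=\lfloor(1+2s/\Delta)^K\rfloor.$$
By (4) we have $sMG_{s-1}(\tau')\le1/2$, and in particular $\tau'<s-1$. Also $q^{-s/M}\ge e^{-K/Q}>1-\sigma$. Choose $\rho$ with $1-\sigma<\rho<q^{-s/M}$, and take the edges of Lemma 1 with $m$ so large that
$$\rho-s^2M/m>1-\sigma. \tag{5}$$

*The domain.* Attach variables $y_v\in\mathbb R$ and $z_v\in\mathbb R^d$ to each vertex $v$. For a tuple $t$, write $S_t=\sum_{v\in t}y_v$. Define $\Theta$ by
$$y_v\in[0,1],\quad z_v\in[0,1+by_v]^d\quad\text{for all vertices }v,\qquad S_f\ge\tau'\quad\text{for all edges }f.$$
This is a polytope with non-empty interior. Taking its product with a cube gives any larger dimension and changes nothing below.

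Let $\mathbb P$ be the measure under which the $y_v$ are independent with law $\nu$, and let $\mathcal D$ be the event that all edge constraints hold. Integrating out the $z_v$ shows that the law of $y$ under $\mu$ is $\mathbb P(\cdot\mid\mathcal D)$.

*The criteria.* Call a tuple *good* if it shares at most one vertex with each edge. A vertex shares an edge with at most $M$ vertices of any other row, so at most a fraction $s^2M/m$ of the tuples are not good. The family consists of the criteria $U_t=1-S_t/s$ with $t$ good. They take values in $[0,1]$.

Fix a good tuple $t$. Let $\mathcal E$ be the event that $\sum_{v\in f\setminus t}y_v\ge\tau'$ for every edge $f$ that meets $t$. There are at most $sM$ such edges, and each has $s-1$ vertices outside $t$. Hence $\mathbb P(\mathcal E)\ge1/2$. Both $\mathcal D$ and $\mathcal E$ are increasing events. By Harris's inequality [20], increasing events are positively correlated under a product measure, so $\mathbb P(\mathcal E\mid\mathcal D)\ge1/2$.

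On $\mathcal E$, the constraints that involve $t$ hold whatever the values of $(y_v)_{v\in t}$. The event $\mathcal D\cap\mathcal E$ is therefore independent of these variables, and
$$\mu\{S_t<\tau\}\ge G_s(\tau)\,\mathbb P(\mathcal E\mid\mathcal D)>\alpha.$$
It follows that no point with $S_t\ge\tau+\epsilon s$ is an approximate domain optimizer of $U_t$.

*The flats.* Let $F$ have size at most $K$. We may assume that $P=F\cap\Theta$ is non-empty. The restrictions of affine functions to $P$ form a space of dimension at most $K$, which we equip with the supremum norm. Every coordinate function $y_v$ lies in the ball of radius $1/2$ about the constant $1/2$. This ball has a $\Delta/(2s)$-net of at most $q$ points. Colour each vertex $v$ by a net point nearest to $y_v$.

Coordinates of the same colour differ by at most $\Delta/s$ everywhere on $P$. If a tuple $t$ has the same pattern as an edge $f$, then throughout $P$
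$$S_t\ge S_f-\Delta\ge\tau+\epsilon s.$$
If $t$ is also good, $F$ contains no approximate domain optimizer of $U_t$. By Lemma 1 and (5), this happens for more than a fraction $1-\sigma$ of the good tuples. ∎

*Proof of Theorem 1:* We verify (4) in each case.

*Case $\epsilon\le\ell^{-2}$.* Let $d=0$, so that $\nu$ is uniform. Then $G_j(x)\le x^j/j!$ for $x\ge0$, with equality for $x\le1$. Let $s$ be the largest integer with $s!\le1/(3\alpha)$. Then $s=O(\ell/\log\ell)$, and so $\epsilon s\le1/s$.

Put $\tau=(3\alpha s!)^{1/s}$ and $\Delta=1/s$. Since $1\ge\tau^s>1/(s+1)$, we have $1/2\le\tau\le1$. Hence $G_s(\tau)=3\alpha$ and
$$G_{s-1}(\tau+\epsilon s+\Delta)\le\frac{\tau^{s-1}(1+4/s)^{s-1}}{(s-1)!}\le6e^4s\alpha.$$
The second expression in (4) is $O(\ell^{-3}s^3\log s)$, which tends to zero.

*Case $\epsilon>\ell^{-2}$.* Let $s=\lfloor\sqrt\ell\rfloor-1$, $b=1/s$, $d=s^2$ and $\tau=\Delta=1$. On $[0,1]$ we have
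$$\max\{1,e^{sy-1/2}\}\le(1+y/s)^{s^2}\le e^{sy}.$$
The density of $\nu$ therefore lies between $se^{-s}$ and $3se^{-s(1-y)}$. The lower bound gives
$$G_s(1)\ge s^se^{-s^2}/s!\ge e^{-s^2}\ge3\alpha.$$
The upper bound, together with $s^2\ge\ell-4\sqrt\ell$, gives
$$G_{s-1}(\epsilon s+2)\le(3s)^{s}e^{3s-(1-\epsilon)s^2}\le\alpha^{1-\epsilon}\big(3e^7\sqrt\ell\big)^{\sqrt\ell}.$$
The second expression in (4) is at most $4\ell\log(1+2\sqrt\ell)\,(3e^7/\sqrt\ell)^{\sqrt\ell}$, which tends to zero. ∎

### C. Proof of Theorem 2

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, with uniform probability measure $du$. Let $\mathcal P$ be the set of powers of two in $[\ell^3,1/\alpha]$, with least element $p_0$ and greatest element $p_1$. For $p\in\mathcal P$ take independent standard Gaussian tensors $\Gamma_p\in(\mathbb R^n)^{\otimes p}$, and define on $\mathbb S$
$$H_p(u)=n^{-1/2}\langle\Gamma_p,u^{\otimes p}\rangle,\qquad H=\sum_{p\in\mathcal P}p^{-3}H_p.$$
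These functions are even, and $\mathbb EH_p(u)H_p(v)=\langle u,v\rangle^p/n$. Put
$$T(\kappa)=\{u\in\mathbb S\mid H_p(u)\ge\kappa p^{-3}\text{ for all }p\in\mathcal P\},\qquad r_p=4\sqrt{\ell/p}.$$

*Lemma 3:* There is a realization of the tensors such that:

1) $\|H_p\|_\infty\le\sqrt p$ for all $p\in\mathcal P$;
2) for every $p\in\mathcal P$ and every linear subspace $V$ of dimension $K\le1/\alpha$, the set $V\cap T(1/4)$ contains an $r_p$-net of itself with at most $2Kp^7$ points;
3) $\int_{T(1/2)}e^{nH}du\ge\frac12\int_{\mathbb S}e^{nH}du$.

*Proof:* *Property 1.* Along a great circle, $H_p$ is a trigonometric polynomial of degree at most $p$. Bernstein's inequality gives
$$|H_p'|\le p\|H_p\|_\infty,\qquad|H_p''|\le p^2\|H_p\|_\infty. \tag{6}$$
Thus $H_p$ is $2p\|H_p\|_\infty$-Lipschitz for the Euclidean distance, and $\|H_p\|_\infty$ is at most twice the maximum of $|H_p|$ on a $1/(4p)$-net of $\mathbb S$. Property 1 therefore fails at $p$ with probability at most $2(9p)^ne^{-np/8}\le e^{-np/16}$. When it holds,
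$$|u-v|\le p^{-5}\quad\Longrightarrow\quad|H_p(u)-H_p(v)|\le p^{-3}/8. \tag{7}$$

*Property 2.* Fix $p$ and $K\ge1$, and let $N=Kp^7\le\alpha^{-8}\le n$. Let $\mathcal C$ be the set of sequences $(u_1,\dots,u_N)$ in $\mathbb S$ that span a space of dimension at most $K$ and satisfy $|u_i\pm u_j|\ge r_p$ for $i\ne j$. For such a sequence and $i\ne j$,
$$|\langle u_i,u_j\rangle|^p\le e^{-pr_p^2/2}=\alpha^8\le1/N.$$
Hence $\sum_iH_p(u_i)$ is a centred Gaussian variable of variance at most $2N/n$.

Each sequence in $\mathcal C$ can be written as $u_i=Ow_i$, where $O$ is an $n\times K$ matrix of operator norm at most one and $|w_i|\le1$. Discretize $O$ and the $w_i$ to accuracy $p^{-5}/4$, and keep one member of $\mathcal C$ from each cell that contains one. This gives a $p^{-5}$-net of $\mathcal C$, for the distance $\max_i|u_i-u_i'|$, with at most $(9p^5)^{2Kn}$ members.

Suppose that property 1 holds and that some sequence in $\mathcal C$ lies entirely in $T(1/4)$. By (7), some member of the net has $\sum_iH_p(u_i)\ge Np^{-3}/8$. The probability of this is at most
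$$(9p^5)^{2Kn}e^{-nNp^{-6}/256}\le e^{-nKp/512}.$$
If no sequence in $\mathcal C$ lies in $T(1/4)$, a maximal subset of $V\cap T(1/4)$ satisfying $|u_i\pm u_j|\ge r_p$ has fewer than $N$ points. These points and their negatives form the required net.

Summing over $p$ and $K$, the event $\mathcal G$ that properties 1 and 2 both hold has probability at least $1-e^{-n}$.

*Property 3.* Let $Z=\int_{\mathbb S}e^{nH}du$, and let $Z'$ be the same integral over $\mathbb S\setminus T(1/2)$. For fixed $u$, reweighting the law of the tensors by $e^{nH(u)}$ makes $H_p(u)$ Gaussian with mean $p^{-3}$ and variance $1/n$. Since $np^{-6}\ge\alpha^{-2}$,
$$\mathbb EZ'\le\mathbb EZ\sum_pe^{-np^{-6}/8}\le\tfrac14\mathbb EZ.$$
Moreover $\mathbb EZ\ge1$ and $\mathbb EZ^2\le\exp(2n\sum_pp^{-6})\le e^{n/2}$. The Cauchy–Schwarz inequality gives $\mathbb E[Z1_{\mathcal G^c}]\le e^{-n/4}<\frac12\mathbb EZ$. Hence $\mathbb E[Z1_{\mathcal G}-2Z']>0$, and some realization in $\mathcal G$ has $Z>2Z'$. ∎

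*Proof of Theorem 2:* *The domain.* Fix the realization of Lemma 3 and let
$$\Theta=\{ru\mid u\in\mathbb S,\ 0\le r\le e^{H(u)}\}.$$
It is symmetric with smooth boundary. The bound $|H|\le\sum_pp^{-5/2}\le\ell^{-7}$ gives the stated inclusions. By (6), $|H''|\le\sum_pp^{-1/2}<1$ along every great circle. There $h=e^{-H}$ satisfies $h+h''=h(1+(H')^2-H'')>0$. The gauge $|\theta|h(\theta/|\theta|)$ of $\Theta$ is thus convex on every plane through the origin, so $\Theta$ is convex.

Under $\mu$, the direction $\theta/|\theta|$ has density $e^{nH}/Z\le e^{2n\ell^{-7}}$. For two independent such directions $u,v$, the usual estimate for spherical caps gives
$$\mathbb P(\langle u,v\rangle>1/\ell)\le e^{2n\ell^{-7}-n/(2\ell^2)}\le\alpha^2. \tag{8}$$

*The random set.* Let $a$ be the level that a standard normal variable exceeds with probability $16\alpha$. The Gaussian tail bounds give
$$a^2\le2\ell,\qquad e^{-a^2/2}\le C\sqrt\ell\,\alpha. \tag{9}$$
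For a standard Gaussian vector $g\in\mathbb R^n$, let
$$A_g=\{ru\in\Theta\mid r\ge1/2,\ u\in T(1/2),\ \langle g,u\rangle\ge a\}.$$
By property 3, the first two conditions define a set of measure at least $1/4$. Hence $\mathbb E\mu(A_g)\ge4\alpha$.

If $\langle u,v\rangle\le1/\ell$, then
$$\mathbb P(\langle g,u+v\rangle\ge2a)\le e^{-a^2/(1+1/\ell)}\le C\ell\alpha^2$$
by (9). Together with (8), this gives $\mathbb E\mu(A_g)^2\le C\ell\alpha^2$. The Paley–Zygmund inequality yields
$$\mathbb P(\mu(A_g)\ge2\alpha)\ge c/\ell. \tag{10}$$
Let $A$ have the law of $A_g$ conditioned on this event.

*The flats.* Let $F$ have size $K$. We may assume that $K\alpha\ell^{23}<1$. Choose a linear subspace $V\supset F$ of dimension $K$, and let $W_p$ be the nets of property 2. Each has at most $2\alpha^{-8}$ points. With probability at least $1-3\alpha$, the unconditioned vector $g$ satisfies all of the following:

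- $|g|\le2\sqrt n$;
- its projection on $V$ has norm at most $\sqrt K+\sqrt{2\ell}$;
- $\langle g,w'-w\rangle\le6\sqrt\ell\,|w'-w|$ whenever $p,2p\in\mathcal P$, $w\in W_p$ and $w'\in W_{2p}$.

The first two follow from Gaussian concentration. The third concerns at most $4|\mathcal P|\alpha^{-16}$ pairs, each of which fails with probability at most $\alpha^{18}$.

Suppose that these hold and that $\theta\in F$ is within distance $1/n$ of a point of $A_g$. The direction $u=\theta/|\theta|$ is within $4/n\le p_1^{-5}$ of the direction of that point. Hence $u\in V\cap T(1/4)$ by (7), and $\langle g,u\rangle\ge a-8/\sqrt n$.

Let $u_p$ be a point of $W_p$ nearest to $u$, so that $|u_{2p}-u_p|\le2r_p$. Telescoping from $u_{p_0}$ to $u_{p_1}$ and then to $u$ gives
$$\langle g,u-u_{p_0}\rangle\le\sum_{p\in\mathcal P}12\sqrt\ell\,r_p+r_{p_1}\big(\sqrt K+\sqrt{2\ell}\big)\le C\ell^{-1/2}.$$
The last step uses $p_0\ge\ell^3$, $p_1\ge1/(2\alpha)$ and $K\alpha<\ell^{-23}$.

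Some $w\in W_{p_0}$ therefore has $\langle g,w\rangle\ge a-C\ell^{-1/2}$. By (9), each fixed $w$ does so with probability at most $C\sqrt\ell\,\alpha$. Since $p_0\le2\ell^3$, the flat passes within $1/n$ of $A_g$ with probability at most
$$3\alpha+2K(2\ell^3)^7\,C\sqrt\ell\,\alpha=O(K\alpha\ell^{21.5}).$$
By (10), conditioning multiplies this by at most $\ell/c$. The result is at most $K\alpha\ell^{23}$ for large $\ell$. ∎

### D. Proofs of the corollaries

Corollary 1 is immediate from Theorem 1 and Proposition 2.

*Proof of Corollary 2:* Apply Theorem 1 with residual domain $\beta$ and value imprecision $\eta=\log^{-2}(1/\beta)$. Replace each affine criterion $U$ by
$$\tilde U=\min\{1,\max\{0,(U-U_\beta+\eta)/\eta\}\}.$$
By (1), $\mu\{\tilde U=1\}\ge\beta$, and $\{\tilde U>0\}$ lies in the set $\Theta(\eta,\beta)$ of $U$.

Fix the random choices of a section method of cost $K$. Answer all its requests with the zero function, until it halts or would exceed its budget. The affine hull $F$ of the selected flats has size at most $K$ and does not depend on the criterion. If $F$ misses $\{\tilde U>0\}$, the run on $\tilde U$ is identical and its output has value zero.

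If $K$ is below the first bound of the corollary, Theorem 1 shows that this happens for more than a fraction $1-\sigma$ of the family. Averaging over the random choices, the method succeeds with probability less than $\sigma$ on some criterion. The same argument, applied to Theorem 2 and the criteria (3), gives $\sigma\le K\beta\log^{23}(1/\beta)$. ∎

*Proof of Corollary 3:* Use the polytope of Corollary 2 with $\beta=1/D$ and $\sigma=1/4$. For each of its criteria,
$$\frac{\pi(U=0)}{\pi(U=1)}\le\frac{\delta^J}{\beta(1+\delta)^J}=1.$$
Hence $\pi(U>0)\ge1/2$, and the output of the method lies in $\{U>0\}$ with probability at least $1/4$. Corollary 2 gives the claim, since $\log(4/3)>1/4$. ∎
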